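# When Does the Diameter Bound the Memory? An Exact Threshold for Cooperative Bandits on Changing Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who learn together over a network relay their reward samples and discard those older than $M$ turns. On a fixed graph, setting $M$ to the diameter delivers every sample. We ask how fast the graph can change before the diameter stops controlling $M$. We study stationary sequences of connected undirected graphs, with mean diameter at most $D$ and on average at most $\rho$ edge changes per turn, where players forward all the samples they hold.

For all $\rho>0$ and $D>1$, we find the exact worst-case fraction of one player's samples that another player misses, in the limit of a large memory that does not grow with the number of players $N$. For small $\rho$ and large $D$, this fraction is asymptotic to $\min\{1,\frac12\sqrt{\rho D}\}$. When the graph itself is an ergodic Markov chain, a memory independent of $N$ lets every player hear from every other if $\rho<1$, $D<4$ or $D+3\rho<10$. A memory of $\Omega(N)$ can be necessary if all three inequalities are strictly reversed. We also prove that flooding through graphs of diameter at most $D$ takes at most $(1+K/4)D$ turns if $K$ edge changes occur meanwhile. This factor is optimal for every even $K$.

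## 1 Introduction

In a large team of robots or wireless devices, the action of one player affects the rewards of players it cannot talk to. To maximize the sum of rewards, the team has to pass reward samples along links that come and go. In the algorithm of Bistritz and Bambos [1], a sample is relayed for $M$ turns and then dropped. Their convergence theorem requires a memory $M$ so large that every player gets a positive fraction, at least $\varepsilon_0$, of the samples of every other player. Both $M$ and $\varepsilon_0$ are parameters of the algorithm.

A designer rarely knows the law of the graph process, but may know its typical diameter and how many links change per turn. Section 8.1 of [1] suggests informally that this is enough: if few edges change at a time, a memory exceeding the mean diameter should work. This leads to our question. *How many edge changes per turn can be tolerated before the mean diameter no longer bounds the memory?*

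We show that the answer is a sharp threshold, roughly four changes per diameter's worth of turns, and we compute it exactly. Below the threshold, $M$ and $\varepsilon_0$ can be chosen without knowing the number of players or the mixing time. Above it, one player can miss all the samples of another unless $M$ is linear in the number of players. This can happen even if the diameter and the number of changes are bounded at every turn. The suggestion in [1] therefore fails in general, although the convergence theorem there is unaffected.

### 1.1 Previous Work

Zeroth-order methods for cooperative agents that relay time-stamped function values were also studied in [2, 3], where the delays enter as parameters. Our concern is which delays a network can force.

If every graph is connected, flooding takes at most $N-1$ turns [4]. Better bounds are known for stationary random graphs under assumptions on edge probabilities and correlations [5]. We make no such assumptions.

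It is well known that a small diameter does not imply fast flooding, as the spooling graph of [6] shows. The constructions closest to ours are those of Meir, Paz and Schwartzman [7], who delay a message for $\Omega(N)$ turns with a constant number of changes per turn. Our "sweep" is essentially their cassette graph. Similarly, two changes per iteration rule out accelerated consensus [8]. However, delaying one message does not force a large memory, since a sample created near the end of a sweep arrives quickly. We need a recurrent network that delays *every* sample.

For static graphs, deleting $k$ edges from a graph of diameter $D$ leaves diameter at most $(k+1)D$ if the graph stays connected [10]; see also [9]. Our Lemma 1 adapts the counting used in this literature. Shrinking a diameter by joining a hub to evenly spaced vertices is also classical [9, 11]. Such counting readily gives a flooding time of $O((K+1)D)$ under $K$ changes.

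Our contribution is the optimal factor $1+K/4$, the exact critical curve, and the exact worst-case loss of samples on both sides of it. The main idea is that an unfinished flood has two fronts. One moves forward in time and is sustained by deletions. The other moves backward in time and is sustained by insertions. Both must fit inside one diameter.

## 2 Problem Formulation

The set of players is $V=\{1,\dots,N\}$, with $N\ge2$. Graphs are undirected and identified with their edge sets. For $B\subseteq V$, let $\mathcal N_G[B]$ consist of $B$ and its neighbors in $G$. We write $x^+=\max\{x,0\}$.

**Definition 1.** A *$(\rho,D)$-network* is a stationary process $G(t)$ of connected graphs on $V$ such that
$$\mathbb E\,|G(t)\,\triangle\, G(t+1)|\le\rho,\qquad \mathbb E\operatorname{diam}G(t)\le D .$$
It is *Markov* if $G(t)$ is an irreducible aperiodic Markov chain, as in [1]. It is *hidden Markov* if $G(t)$ is a function of a finite irreducible aperiodic chain.

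The model of [1] also allows disconnected graphs, but then the mean diameter is infinite. Hidden Markov networks arise, for example, when the links are determined by the positions of mobile players.

**Definition 2.** The *flood* from player $m$ is given by $A^m_0=\{m\}$ and $A^m_t=\mathcal N_{G(t)}[A^m_{t-1}]$. The *delivery probability* and the *flooding time* are
$$\pi_m^n(M)=\mathbb P(n\in A^m_M),\qquad F=\min\{t: A^m_t=V\text{ for all }m\}.$$
The *required memory* $M^*$ is the least $M$ such that $\pi_m^n(M)>0$ for all $m,n$.

When players forward everything they hold, one hop per turn, $\pi_m^n(M)$ is the stationary probability $\pi_m^n$ of [1]. For any other protocol it is an upper bound. Note that $\pi_m^n(M)\ge\mathbb P(F\le M)$.

## 3 Main Results

For $\rho>0$ and $D>1$, define
$$\phi(\rho,D)\triangleq\min\left\{\frac{D-1}{3},\ \min_{j=1,2,\dots}\frac{D-1+(4j^2-1)\rho}{8j+1}\right\}. \tag{1}$$

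**Theorem 1.** *Let $\rho>0$ and $D>1$, and write $\phi=\phi(\rho,D)$.*

1. *There is a function $e(M)\to0$, depending only on $\rho$ and $D$, such that every $(\rho,D)$-network satisfies $\mathbb P(F>M)\le\phi+e(M)$. For Markov networks, $\phi$ can be replaced by $\min\{\rho,\phi\}$.*
2. *Let $0<f\le1$ with $f<\phi$. There is a $\gamma>0$ such that for all large $N$, some hidden Markov $(\rho,D)$-network has players $m,n$ with $\pi_m^n(\lfloor\gamma N\rfloor)\le1-f$. If also $f<\rho$, the network can be taken to be Markov. If $f=1$, its diameter and number of changes at every turn are bounded independently of $N$.*

*Consequently, with the infimum taken over all $N$ and all $(\rho,D)$-networks,*
$$\lim_{M\to\infty}\ \inf\ \min_{m,n}\pi_m^n(M)=(1-\phi)^+ . \tag{2}$$
*Over Markov $(\rho,D)$-networks, the limit is $(1-\min\{\rho,\phi\})^+$.*

Thus $M^*$ is bounded independently of $N$ when $\phi<1$, and can be linear in $N$ when $\phi>1$. The critical curve $\phi=1$ is the polygonal line through the points
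$$(\rho,D)=(2/\ell,\ 2\ell+2),\qquad \ell=1,3,5,\dots,$$
continued by $D=4$ for $\rho\ge2$. Optimizing over $j$ in (1) gives $\phi\sim\frac12\sqrt{\rho D}$ as $\rho\to0$ and $D\to\infty$.

The terms with $j\ge2$ in (1) exceed 1 when $\rho\ge1$ and $D\ge4$. Hence for Markov networks, $M^*$ is bounded if
$$\rho<1\quad\text{or}\quad D<4\quad\text{or}\quad D+3\rho<10,$$
and it can be linear in $N$ if all three inequalities are strictly reversed.

Our second theorem gives explicit bounds.

**Theorem 2.**

1. *Let $G(1),G(2),\dots$ be any sequence of graphs on $V$ with diameters at most an integer $D$, and let $K=\sum_{t=1}^{F-1}|G(t)\triangle G(t+1)|$. Then*
$$F\le\left(1+\frac K4\right)D .$$
*For every even $K$, no smaller factor is valid for all $D$.*
2. *Every $(\rho,D)$-network satisfies, for all $m,n$ and $M\ge1$,*
$$\pi_m^n(M)\ge\frac12\left(1-\frac{\rho D}{4}-\frac DM\right).$$

### 3.1 Consequences for Learning

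If $\rho D<4$ and players forward all their samples, Theorem 2 supplies the two constants whose existence is proved in [1, Lemma 1]:
$$M=\left\lceil\frac{2D}{1-\rho D/4}\right\rceil,\qquad \varepsilon_0=\frac{1-\rho D/4}{4}.$$

The obstruction in Theorem 1 applies to every algorithm in which players observe only their own rewards and their neighbors' messages. Take a network from part 2. Let the actions lie in $[-1,1]$, let $u_m(\boldsymbol x)=\sigma x_n$ for an unknown $\sigma\in\{-1,1\}$, and let all other rewards be zero.

Run both games with the same graphs and random seeds. By induction, players outside $A^m_t$ have the same observations in both games after $t$ turns. On the event $n\notin A^m_T$, the two regrets in the sum of rewards therefore add up to $2T$. So for each $T\le\gamma N$, one of the games has expected regret at least $fT$. If $f=1$ and $M\le\gamma N$, player $n$ in the algorithm of [1] never receives a sample of $u_m$ at all.

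## 4 Lemma 1 - The Depth of a Front

**Definition 3.** A *front* of length $P$ consists of connected graphs $H_1,\dots,H_P$ on $V$ and nonempty proper subsets $B_1,\dots,B_P$ of $V$, such that $B_{t+1}\supseteq\mathcal N_{H_{t+1}}[B_t]$. Its *depths* and *deletion counts* are
$$R_t=\max_{v\in V}\operatorname{dist}_{H_t}(v,B_t)\ge1,\qquad k_t=|H_t\setminus H_{t+1}| .$$

The first lemma bounds the time that a deletion can buy.

**Lemma 1.** *In every front, for $1\le s<t\le P$,*
$$t-s+R_t\le R_s+(2R_s-1)k_s+(2R_s-3)^+\sum_{s<u<t}k_u . \tag{3}$$
*In particular,*
$$R_{s+1}\le R_s-1+(2R_s-1)k_s . \tag{4}$$

*Proof.* Set $H_u=H_t$ for all $u>t$, and flood from $B_s$ through $H_{s+1},H_{s+2},\dots$. Let $\tau(v)$ be the number of turns needed to reach $v$, and let $L=\max_v\tau(v)$. After $t-s$ turns the flooded set is contained in $B_t$, so $L\ge t-s+R_t$. All the graphs are connected, so $\tau$ takes each of the values $1,\dots,L$. We now count these values.

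For each $v\notin B_s$, choose a parent in $H_s$ that is one step closer to $B_s$. This gives a forest rooted at $B_s$, of depth $R_s$. Call a forest edge $xy$ *broken* if $\tau(y)\ge\tau(x)+2$. Such an edge is absent from $H_{s+\tau(x)+1}$. Hence there are at most $\sum_{u=s}^{t-1}k_u$ broken edges. A broken edge that touches $B_s$ is absent from $H_{s+1}$, so there are at most $k_s$ of those.

Remove the broken edges. Along each remaining edge, $\tau$ changes by at most one. The components that contain a root therefore use only values in $\{0,\dots,R_s\}$.

Every other component hangs from its own broken edge. If its top vertex has depth $d$, it uses at most $2(R_s-d)+1$ values. This is $2R_s-1$ if the broken edge touches $B_s$, and at most $2R_s-3$ otherwise. Adding these counts bounds $L$ by the right side of (3). □

## 5 Lemma 2 - The Cost of Sustaining a Front

A long front needs either a large depth or many deletions. Part 1 below uses only (4) and leads to Theorem 2. The exact curve in Theorem 1 requires the full strength of (3).

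**Lemma 2.** *Consider a front of length $P$ with $k=\sum_{t<P}k_t$ deletions.*

1. *For every real $c\ge\frac12$: $\ \sum_tR_t+\frac{c^2}{4}k\ge cP-\frac12\left(c-\frac12\right)^2$.*
2. *For every integer $j\ge1$: $\ \sum_tR_t+(4j^2-1)k\ge(4j+1)P-(4j+1)^2$.*
3. *$\sum_tR_t\ge2P-1-\sqrt{2k}$.*

*Proof.* **Part 1.** Let $\Phi(x)=\sum_{i=1}^x(c-i)^+$. Since $c-R_t\le\Phi(R_t)-\Phi(R_t-1)$, we have
$$\sum_{t=1}^P(c-R_t)\le\Phi(R_1)+\sum_{t<P}\big(\Phi(R_{t+1})-\Phi(R_t-1)\big). \tag{5}$$
With $b=2R_t-1$,
$$\Phi(R_{t+1})-\Phi(R_t-1)\underset{(a)}{\le}k_t\sum_{i=R_t}^{3R_t-2}(c-i)^+\underset{(b)}{\le}k_t\int_{b/2}^{3b/2}(c-x)^+dx\underset{(c)}{\le}\frac{c^2}{4}k_t .$$
Here (a) uses (4) and the fact that $(c-i)^+$ is nonincreasing, and (b) uses convexity. For (c), the integral equals $b(c-b)$ if $3b/2\le c$. Otherwise $b/2>c/3$ and the integral is at most $2c^2/9$. Convexity also gives $\Phi(R_1)\le\int_{1/2}^\infty(c-x)^+dx=\frac12(c-\frac12)^2$. Substituting in (5) proves part 1.

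**Part 2.** Let $c=4j+1$ and $\lambda=4j^2-1$. For $r\ge2$ define
$$h_r=2r-3,\qquad \mu_r=(c-r-h_r)^+,\qquad w_r=\min\{h_r,(c-r)^+\}.$$
Since $c-r\le\mu_r+w_r$, every integer $R$ satisfies
$$c-R\le\mu_r+(w_r+r-R)^+ . \tag{6}$$
Summed over distinct values $R\ge r$, the last term of (6) gives at most $w_r(w_r+1)/2$. We also have
$$\mu_rh_r+\frac{w_r(w_r+1)}2\le\lambda . \tag{7}$$
Indeed, if $h_r\le c-r$, the left side equals $h_r(4j-h_r)$, which is at most $4j^2-1$ because $h_r$ is odd. Otherwise $\mu_r=0$ and $3r\ge4j+5$, so $w_r\le(8j-2)/3$. The left side is then at most $(8j-2)(8j+1)/18\le4j^2-1$.

Consider an interval $[s,t]$ on which $R_u\ge R_s=r$, and let $\kappa=\sum_{u=s}^{t-1}k_u$. We claim that
$$\sum_{u=s+1}^t(c-R_u)\le\lambda\kappa+\begin{cases}1,&r=1,\\ 2\mu_r,&r\ge2.\end{cases} \tag{8}$$
We may assume $s<t$. By (4), $k_u\ge1$ whenever $s\le u<t$ and $R_u=r$. Divide $(s,t]$ into *runs*, starting a new run at $u+1$ whenever $k_u\ge1$. There are at most $\kappa$ runs, and by (4) the depth strictly decreases within each.

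- *Case $r=1$.* By (3), $t-s\le k_s$. Depth 1 occurs at most $\kappa-k_s+1$ times in $(s,t]$. The sum in (8) is therefore at most $(c-2)k_s+\kappa-k_s+1\le\lambda\kappa+1$.

- *Case $r\ge2$ and $k_s=1$.* By (3), $t-s\le h_r\kappa+2$. By (6) and (7), the sum is at most
$$\mu_r(h_r\kappa+2)+\kappa\frac{w_r(w_r+1)}2\le\lambda\kappa+2\mu_r .$$

- *Case $r\ge2$, and $k_u\ge2$ for every $u\in[s,t)$ with $R_u=r$.* Let $a$ be the number of these times $u$. There are at most $\kappa-a$ runs, and depth $r$ occurs at most $a$ times in $(s,t]$. By (3), $t-s\le h_{r+1}\kappa$. If $r\ge c-2$, each run contributes at most $3\le\lambda$, so the sum is at most $\lambda\kappa$. Otherwise $w=w_{r+1}\ge2$, so $w+1\le w(w+1)/2$. Applying (6) and (7) with $r+1$ bounds the sum by
$$\mu_{r+1}h_{r+1}\kappa+(\kappa-a)\frac{w(w+1)}2+a(w+1)\le\lambda\kappa .$$

In the remaining situation, split $[s,t]$ at the first $u$ with $R_u=r$ and $k_u=1$. The third case applies to $[s,u]$ and the second to $[u,t]$. This proves (8).

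Now divide $1,\dots,P$ into blocks, starting one at time 1 and whenever the depth reaches a new strict minimum. The blocks start at distinct depths, and (8) applies to each. Using $\mu_r=(c-3(r-1))^+$, we get
$$\sum_{t=1}^P(c-R_t)-\lambda k\le\sum_{r\ge1}(c-r)^++1+2\sum_{r\ge2}\mu_r\le\frac{c(c-1)}2+1+\frac{c^2}3\le c^2 .$$

**Part 3.** Let $t_1<\dots<t_a$ be the times of depth 1. By (3), $k_{t_i}\ge t_a-t_i\ge a-i$ for $i<a$. Hence $k\ge a(a-1)/2$, so $a\le1+\sqrt{2k}$. Finally, $\sum_tR_t\ge2P-a$. □

## 6 Lemma 3 - Two Fronts in One Diameter

**Lemma 3.** *Let $G(1),G(2),\dots$ be connected, and suppose that the flood $A_t=A_t^m$ has $A_P\ne V$. Let $U_t=V\setminus A_{t-1}$.*

1. *The pairs $(G(t),A_t)$, for $t=1,\dots,P$, form a front. Denote its depths by $R_t$.*
2. *The pairs $(G(t),U_t)$, in the order $t=P+1,P,\dots,1$, form a front whose deletions are the insertions of the original sequence. Denote its depths by $Q_t$.*
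3. *$\operatorname{diam}G(t)\ge R_t+Q_t$ for $1\le t\le P$.*

*Proof.* All the sets are nonempty and proper, since $m\in A_t\ne V$ for $0\le t\le P$. Part 1 then follows from the definition of the flood. No vertex of $A_{t-1}$ belongs to $U_{t+1}=V\setminus A_t$ or has a $G(t)$-neighbor there. Hence $\mathcal N_{G(t)}[U_{t+1}]\subseteq U_t$, which proves part 2.

For part 3, choose $x$ at distance $Q_t$ from $U_t$ and $y$ at distance $R_t$ from $A_t$ in $G(t)$. Then $x\in A_{t-1}$ and $y\notin A_t$. On a shortest path from $x$ to $y$, let $z$ be the first vertex outside $A_{t-1}$. Then $z\in U_t\cap A_t$, so the path has length at least $Q_t+R_t$. □

Define
$$\Delta_M=\sum_{t=1}^M\operatorname{diam}G(t),\qquad K_M=\sum_{t=1}^{M-1}|G(t)\triangle G(t+1)| .$$
If $F>M$, we can apply Lemma 2 to both fronts on the turns $1,\dots,M$. Their deletion counts add up to $K_M$. Therefore, **on the event $F>M$**, for all real $c\ge\frac12$ and all integers $j\ge1$,
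$$\Delta_M+\tfrac{c^2}{4}K_M\ge2cM-c^2, \tag{9}$$
$$\Delta_M+(4j^2-1)K_M\ge(8j+2)M-2(4j+1)^2, \tag{10}$$
$$\Delta_M+2\sqrt{K_M}\ge4M-2 . \tag{11}$$

## 7 Lemma 4 - A Network That Delays Every Sample

**Lemma 4.** *Let $\nu$ be a distribution on $\{1,2\}$, or on $\{2j-1,2j+1\}$ for some $j\ge1$. For $\ell\sim\nu$, let*
$$\rho_\nu=\mathbb E\{2/\ell\},\qquad D_\nu=\mathbb E\{\ell+3+2\lfloor\ell/2\rfloor\}.$$
*There is a constant $C=C(\nu)$ with the following property. For all $M\ge1$ and $N\ge4M+22$, some hidden Markov $(\rho_\nu+CM/N,\ D_\nu+CM/N)$-network has players $m,n$ with $\pi_m^n(M)=0$. Its diameter and number of changes are at most $C$ at every turn. If $\nu$ is supported on $\{1,2\}$, the network is Markov.*

*Proof.* **Sweeps.** On a path $v_1,\dots,v_L$, the *sites of spacing $\ell$* are the indices $1,1+\ell,1+2\ell,\dots$ up to $L$, together with $L$. The path *rests* at an outside vertex, called a hub, if that hub is joined to all its sites.

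A *sweep* has an input hub $a$ with spacing $\ell'$ and an output hub $b$ with spacing $\ell$. At *position* $t$, hub $a$ is joined to the sites $i\le t$ of spacing $\ell'$, and hub $b$ is joined to the sites $i\ge t$ of spacing $\ell$. The position starts at 1 and advances by one each turn. Up to one edge, the path rests at $b$ in position 1 and at $a$ in position $L$.

Suppose that the path has no other outside neighbors, and that it separates the remaining vertices into an input side and an output side. By induction, a flood initially contained in the input side is contained, after position $t$, in the input side together with $v_1,\dots,v_t$. So it does not reach the output side during the sweep.

**The network.** The vertices are $m$, $n$, three hubs, four *tag* vertices, and three paths $X,Y,Z$. The paths $Y$ and $Z$ have $M+1$ vertices each and always use spacing 1. The path $X$ has $L=N-2M-11\ge N/2$ vertices.

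Time is divided into cycles. A cycle has an ordering $(a,b,c)$ of the hubs, an old spacing $\ell$, a new spacing $\ell'$, and a bit $\beta$. It consists of two phases.

| | Long phase, $L$ turns | Short phase, $M+\beta$ turns |
|---|---|---|
| $X$ | swept with input $a$ (spacing $\ell'$) and output $b$ (spacing $\ell$) | rests at $a$ (spacing $\ell'$) |
| $Y$ | rests at $a$ | swept with input $c$ and output $a$ |
| $Z$ | rests at $b$ | swept with input $a$ and output $b$ |
| $m$ and the tags | joined to $a$ | joined to $c$ |
| $n$ | joined to $b$ | joined to $b$ |
| edge $ac$ | present | absent |

The next cycle has ordering $(c,a,b)$ and old spacing $\ell'$. It draws its new spacing from $\nu$ and a fair bit, independently of the past. The only other edges are among the tags. They encode the ordering, the two spacings, the bit and the phase. There are at most 48 such labels and 64 graphs on four vertices, so the encoding can be injective.

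**The Markov property.** The label and the position form a finite irreducible chain. It is aperiodic, since flipping the bit of an intermediate cycle changes the length of a closed walk by one.

Suppose the spacings lie in $\{1,2\}$. Then every odd index is a site, so each step of a sweep deletes an output edge or inserts an input edge. Different positions therefore give different graphs. The tags reveal the label, so the graph determines the state and is itself a Markov chain.

**Every sample is delayed.** Start a flood from $m$ just before the short phase of a cycle with ordering $(a,b,c)$.

- During this phase, the sweep of $Y$ confines the flood to $m$, $c$, the tags and $Y$.
- In the next long phase, all these vertices are on the input side of $X$. The flood does not reach the output side $\{a,n\}\cup Z$.
- In the following short phase, the sweep of $Z$ keeps the flood away from $\{a,n\}$.

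A flood from $m$ that starts later, but before this second short phase, is contained in the first flood. It therefore misses $n$ for at least $M$ turns. This covers all starting times, so $\pi_m^n(M)=0$.

**Diameter and changes.** Consider position $t$ of a long phase. Let $p\le t$ be the last site joined to $a$, and let $q\ge t$ be the first site joined to $b$. The path $a,v_p,\dots,v_q,b$ has length $q-p+2$. Every other vertex is within distance $1+\lfloor\ell'/2\rfloor$ of $a$ or within distance $1+\lfloor\ell/2\rfloor$ of $b$. These two radii differ by at most one, so
$$\operatorname{diam}G\le q-p+4+\lfloor\ell/2\rfloor+\lfloor\ell'/2\rfloor . \tag{12}$$
Over the phase, $t-p$ averages at most $(\ell'-1)/2$ and $q-t$ averages at most $(\ell-1)/2$. The expected sum of the diameters is therefore at most $LD_\nu$. The number of changes within the phase is at most $L/\ell+L/\ell'+4$, whose expectation is $L\rho_\nu+4$.

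In a short phase the diameter is at most $\ell'+6$, and four edges change per turn. A bounded number of edges change between phases. Each stationary mean is the expected total over a cycle divided by the expected cycle length. Since $L\ge N/2$, the stated bounds follow. □

## 8 Proof of Theorem 1

Lemmas 2 and 3 give the upper bound, and Lemma 4 shows that it cannot be improved.

*Proof.* **Part 1.** Let $p=\mathbb P(F>M)$. We always have $\Delta_M\ge M$, while $\mathbb E\Delta_M\le DM$ and $\mathbb EK_M\le\rho M$. Subtract $M$ from both sides of (10) and (11), so that their left sides are still nonnegative everywhere. Taking expectations, and using Jensen's inequality for $\sqrt{K_M}$, gives
$$p\le\frac{D-1+(4j^2-1)\rho}{8j+1}+\frac{2(4j+1)^2}{(8j+1)M},\qquad p\le\frac{D-1}3+\frac{2+2\sqrt{\rho M}}{3M}.$$
The minimum over $j$ in (1) is attained because $\rho>0$. This proves $p\le\phi+e(M)$.

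Now let the network be Markov. Fix $\eta\in(0,1)$ and an integer $b\ge1$. Call a graph *sticky* if its diameter is at most $b$ and its self-transition probability is at least $\eta$.

If $G(t)$ is sticky, then given the past, the graph stays fixed during turns $t,\dots,t+b-1$ with probability at least $\eta^b$. This forces $F<t+b$. The event $F\ge t$ depends only on the graphs before turn $t$, so
$$\eta^b\sum_{t\ge1}\mathbb P\big(G(t)\text{ is sticky},\ F\ge t\big)\le\sum_{t\ge1}\mathbb P(t\le F<t+b)\le b . \tag{13}$$
If $F>M$, then at each $t\le M$ one of the following holds:

- $G(t+1)\ne G(t)$, which has probability at most $\rho$;
- $\operatorname{diam}G(t)>b$, which has probability at most $D/b$;
- the chain takes a self-transition of probability less than $\eta$, which has probability at most $\eta$;
- $G(t)$ is sticky and $F\ge t$.

Averaging over $t$ and using (13) gives $p\le\rho+D/b+\eta+b\eta^{-b}/M$. The infimum of the last three terms over $b$ and $\eta$ tends to zero as $M\to\infty$, which completes part 1.

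**Part 2, for $f=1$.** As $\nu$ ranges over the distributions on $\{2j-1,2j+1\}$, the point $(\rho_\nu,D_\nu)$ traces the segment from $(\frac2{2j-1},4j)$ to $(\frac2{2j+1},4j+4)$. This segment lies on the line $D+(4j^2-1)\rho=8j+2$. Together, these segments form a continuous curve over $0<\rho\le2$. The distributions on $\{1,2\}$ trace its part from $(2,4)$ to $(1,7)$.

If $\phi>1$, then $D>4$ and $(\rho,D)$ lies strictly above all these lines. Hence some $\nu$ has $\rho_\nu<\rho$ and $D_\nu<D$. If also $\rho>1$, we can take $\nu$ on $\{1,2\}$. Choose $\gamma\in(0,\frac15)$ with $\rho_\nu+C\gamma<\rho$ and $D_\nu+C\gamma<D$, and apply Lemma 4 with $M=\lfloor\gamma N\rfloor$.

**Part 2, for $f<1$.** Choose $g\in(f,1)$ with $g<\phi$, and also $g<\rho$ in the Markov case. Let $\rho'=\rho/g$ and $D'=1+(D-1)/g$. Then $\phi(\rho',D')=\phi/g>1$, and $\rho'>1$ in the Markov case. The previous step gives a network with $\pi_m^n(M)=0$ for $M=\lfloor\gamma N\rfloor$, whose two means are strictly below $\rho'$ and $D'$.

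Add the complete graph as a new state. At the end of each cycle, jump to it with probability $\eta$. Stay there for a geometric time, and then begin a cycle with independently drawn spacings and bit. For small $\eta$, the mean of the geometric time can be chosen so that a fraction $g$ of the turns is spent in cycles.

The mean diameter is now less than $gD'+1-g=D$. The jumps add at most $\eta N^2$ changes per turn on average. For small $\eta$ we therefore have a hidden Markov $(\rho,D)$-network, which is Markov if the original one was.

With probability $g(1-\eta)$, turn 1 lies in a cycle that is not followed by a jump. Cycles are longer than $M$, so the turns $1,\dots,M$ then follow a trajectory of the original network, and $n\notin A_M^m$. For small $\eta$ this probability is at least $f$.

Finally, $\pi_m^n(M)$ is nondecreasing in $M$ and $N$ is arbitrary. The two parts therefore give (2) and its Markov version. □

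## 9 Proof of Theorem 2

*Proof.* **Part 1.** Suppose that $c\triangleq4F/(K+4)>D$. Then $c>1$ and $F\ge2$. Choose $m$ with $A^m_{F-1}\ne V$. Lemma 3 gives a forward front of length $F-1$ and a backward front of length $F$, with at most $K$ deletions in total. Also $\operatorname{diam}G(F)\ge Q_F$. By part 1 of Lemma 2,
$$FD\ge c(2F-1)-\left(c-\tfrac12\right)^2-\frac{c^2}4K=cF-\frac14 .$$
Thus $c-D\le1/(4F)$. On the other hand,
$$c-D=\frac{4F-(K+4)D}{K+4}\underset{(a)}{\ge}\frac1{K+4}\underset{(b)}{>}\frac1{4F},$$
where (a) holds because the numerator is a positive integer, and (b) because $c>1$. This is a contradiction.

To show optimality, let $K=2k$ and let $\ell$ be even. Take a path $v_0,\dots,v_{(k+2)\ell}$, and let $s_i=v_{(i+1/2)\ell}$ for $0\le i\le k+1$. For $1\le i\le k$, join $s_i$ to $s_{k+1}$ in the turns $t\le(i+\frac12)\ell$, and to $s_0$ afterwards. There are $K$ changes. The flood from $v_0$ gains exactly one vertex per turn, so $F\ge(k+2)\ell$.

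At any turn there is an $i$ such that $s_0,\dots,s_i$ are within distance 2 of each other, and so are $s_{i+1},\dots,s_{k+1}$. The distance from $s_i$ to $s_{i+1}$ is at most $\ell$, and every vertex is within distance $\ell/2$ of one of $s_0,\dots,s_{k+1}$. All the diameters are therefore at most $2\ell+4$. As $\ell\to\infty$, the ratio $(k+2)\ell/(2\ell+4)$ tends to $1+K/4$.

**Part 2.** We may assume that the claimed lower bound is positive, so $M>D$. Taking $c=D$ in (9) and then expectations gives $\mathbb P(F>M)\,(2-D/M)\le1+\rho D/4$. Hence
$$\pi_m^n(M)\ge\mathbb P(F\le M)\ge\frac{1-\rho D/4-D/M}{2-D/M}\ge\frac12\left(1-\frac{\rho D}4-\frac DM\right).\qquad□$$

## 10 Conclusions

For stationary connected networks on which players forward all their samples, we determined the exact large-memory delivery guarantee that follows from the mean diameter and the mean number of edge changes. Below the critical curve, these two statistics suffice to choose $M$ and $\varepsilon_0$ for a team of any size. Above it, the required memory can be linear in $N$. On the curve itself, (2) rules out a choice of both $M$ and $\varepsilon_0$ that is uniform in $N$. We have not determined whether $M^*$ alone stays bounded there.
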